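# Minimax Regret for Linear Contextual Stochastic Shortest Path: The Hitting Time Costs a Fourth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear Contextual Stochastic Shortest Path (CSSP), a context in the $d$-dimensional simplex mixes $d$ unknown SSPs, and the learner must reach the goal in the mixture. Existing regret bounds grow polynomially with the hitting time $T_\star$ of the optimal policy, or with the inverse of the smallest loss. Neither quantity affects the optimal rate for a single SSP. We show that with contexts this dependence is unavoidable, and we determine it. For an oblivious adversary, $d\ge 24\log|S|$ and polynomially large $K$, the minimax regret over $K$ episodes is

$$\widetilde\Theta\Big(B_\star\sqrt{d\,|S|\,|A|\,K\cdot\min\{|S|,\sqrt{T_\star}\}}\Big),$$

where $S$ and $A$ are the state and action sets and $B_\star$ bounds the optimal cumulative loss. The lower bound holds with i.i.d. contexts and known constant losses. The upper bound is attained in polynomial time and rests on a second-order elliptical potential lemma. The same proofs give the minimax regret $\widetilde\Theta\big(H\sqrt{d|S||A|K\min\{|S|,\sqrt H\}}\big)$ for linear contextual MDPs with horizon $H$.

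## 1 Introduction

A Contextual Stochastic Shortest Path problem is a sequence of goal-reaching tasks that share their states and actions. Side information, revealed at the start of each task, determines its dynamics and losses. Polikar and Cohen (2025) introduced the model to describe settings such as personalized treatment, where both the cost and the duration of a task vary between individuals. We ask whether duration makes learning harder when the total cost is held fixed.

Without contexts it does not. Following Tarbouriech et al. (2020) and Rosenberg et al. (2020), the minimax regret for $B_\star\ge1$ was shown to be $\widetilde\Theta(B_\star\sqrt{|S||A|K})$ (Cohen et al., 2021; Tarbouriech et al., 2021).

Much less is known with contexts. For linear CSSP, Polikar and Cohen (2025) prove regret $\widetilde O(K^{2/3}d^{2/3}|S||A|^{1/3}B_\star^2T_\star)$. When all losses are at least $\ell_{\min}$, they prove $\widetilde O(\sqrt{Kd^2|S|^3|A|B_\star^3/\ell_{\min}})$. The finite-horizon version of the model is due to Modi et al. (2018). For it, Modi and Tewari (2020) prove an upper bound of $\widetilde O(d|S|H^2\sqrt{|A|K})$ and a lower bound of $\Omega(H\sqrt{d|S||A|K})$, and point out the gap. Their lower bound comes from $d$ independent tabular problems. It suggests that the true rate is the tabular rate times $\sqrt d$.

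We show that this guess is false. The minimax regret against an oblivious adversary is larger by the factor $\min\{|S|^{1/2},T_\star^{1/4}\}$, up to logarithms. In particular:

- With unit losses and $|S|\ge\sqrt{B_\star}$, the regret scales as $B_\star^{5/4}$. In the finite-horizon model it scales as $H^{5/4}$ when $|S|\ge\sqrt H$.
- For large state spaces, the correct dependence on the smallest loss is $\ell_{\min}^{-1/4}$.
- The best leading term without polynomial dependence on $T_\star$ is $B_\star|S|\sqrt{d|A|K}$. Its extra factor $\sqrt{|S|}$ is removable in tabular problems (Azar et al., 2017), but is necessary here.

The difficulty comes from the fact that a context changes both how likely a transition is and how much it matters. A transition may be rare and decisive under one context, and common and harmless under all the others. Samples from the other contexts are then too noisy to help. We hide $n$ such transitions behind each state-action pair. Each has probability about $1/T_\star$ in its own context and about $1/n$ elsewhere. As long as $n\le\sqrt{T_\star}$, they must be learned separately.

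The matching upper bound needs two ideas. First, we fit one weighted regression per next state. The usual elliptical potential lemma then loses a factor $|S|$. We prove a second-order version (Lemma 4) that shows the loss is never more than about $\sqrt{T_\star}$.

Second, the optimal factor $\sqrt d$ requires a regression design that is independent of the noise. This fails in an MDP, because transition noise decides which states are sampled. We therefore use a coin to assign each episode to a *pilot* set, which drives exploration, or to a *holdout* set, which supplies the estimates. The two designs nearly coincide, and the pilot design is independent of the holdout noise.

Our upper bound is in expectation, uses known bounds $B_\star$ and $T_\star$, and has a large additive term. The bounds of Polikar and Cohen hold with high probability and do not need $T_\star$. Against an adaptive adversary we improve their leading term, but remain a factor $\sqrt{d|S|}$ above our lower bound. The exact rate in that case, and for $d$ below order $\log|S|$, remains open.

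### 1.1 Additional related work

Jiang and Agarwal (2018) asked whether long horizons make reinforcement learning harder than contextual bandits. For tabular problems the answer is no, up to logarithmic factors (Zhang et al., 2021; R. Zhou et al., 2026). Y. Chen (2026) obtains a slowly growing separation within those factors, also by letting several contexts share states. Our separation is polynomial.

Linear mixture SSPs of dimension $d'$ admit regret $\widetilde O(d'B_\star\sqrt K)$ (Min et al., 2022; Di et al., 2023), but our model has $d'\approx d|S|^2|A|$ parameters. Contextual MDPs originate with Hallak et al. (2015). Linear variants are studied by Dann et al. (2019) and Deng et al. (2024), and general function classes by Foster et al. (2021) and Levy et al. (2023, 2026).

We use several known techniques:

- accuracy levels with separate data (Auer, 2002; Chu et al., 2011);
- regression weighted by variance and uncertainty (D. Zhou et al., 2021; D. Zhou and Gu, 2022);
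- trading information against estimated suboptimality (Foster et al., 2021);
- finite-horizon truncation of SSP (Cohen et al., 2021);
- total-variance and $(1+1/H)$-recursion arguments (Azar et al., 2017).

The averaging step of our lower bound follows Auer et al. (2002).

## 2 Preliminaries

### 2.1 Stochastic Shortest Path (SSP)

An SSP has finite sets $S$ and $A$, each of size at least two, a goal $g\notin S$, mean losses $\ell(s,a)\in[0,1]$, and transitions $P(\cdot\mid s,a)$ on $S^+=S\cup\{g\}$. We treat $g$ as absorbing with zero loss. We write $P\varphi(s,a)=\sum_{s'}P(s'\mid s,a)\varphi(s')$.

**Proper policies.** A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. If one exists, then some proper policy $\pi^\star$ minimizes the expected total loss among proper policies, from all states at once. Its value $V$ satisfies $V(g)=0$ and

$$\Delta(s,a):=\ell(s,a)+PV(s,a)-V(s)\ge0,\qquad \Delta(s,\pi^\star(s))=0. \tag{1}$$

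For positive losses this is due to Bertsekas and Tsitsiklis (1991). The general case follows by perturbing the losses and taking a limit (Rosenberg et al., 2020, Section 2).

**Lemma 1 (Exit routine).** *Suppose some policy reaches $g$ in expected time at most $T$ from every state. There is a procedure that knows only $S$, $A$ and $T$ and reaches $g$ from any state in expected time at most $L=C_0T^{3/2}|S|^2|A|\log^2(T|S||A|)$, where $C_0\ge1$ is an absolute constant.*

*Proof.* Apply Theorem 2.4 of Rosenberg et al. (2020) with unit losses. It states that, with probability at least $1/2$, their algorithm has regret $O(T|S|\sqrt{|A|K'}\,\lambda+T^{3/2}|S|^2|A|\lambda^2)$ over $K'\ge|S|^2|A|$ episodes, where $\lambda=\log(2K'T|S||A|)$. Take $K'=|S|^2|A|$. Then its first episode ends within $L/2$ steps with probability at least $1/2$. Restart it from the current state every $\lfloor L/2\rfloor$ steps. ∎

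### 2.2 Concentration inequality

We need only Ville's inequality for nonnegative supermartingales, in the following form.

**Lemma 2.** *Let $X_t$ be adapted and $\sigma_t$ predictable, with $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le e^{\sigma_t}$. With probability at least $1-e^{-\lambda}$, we have $\sum_{t\le n}(X_t-\sigma_t)\le\lambda$ for all $n$.*

For a centered $X_t$ with $|X_t|\le1$, any upper bound on the conditional variance can serve as $\sigma_t$. For a fair sign times a predictable $Y_t$, one can take $\sigma_t=Y_t^2/2$.

## 3 Problem Setup: Adversarial Linear-Contextual SSP

The context space $\mathcal C$ is the probability simplex in $\mathbb R^d$. Each context $c$ determines an SSP $(\ell^c,P^c)$ and an initial state.

It is convenient to treat losses and transitions together. Let $\mathcal I=\{0\}\cup S^+$ and $m=|\mathcal I|=|S|+2$. The *outcome* of a step is the vector $y\in[0,1]^{\mathcal I}$, where $y_0$ is the loss and $y_{s'}$ indicates that the next state is $s'$. Its law given the past depends only on $(c,s,a)$. Note that $\sum_iy_i\le2$.

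**Interaction protocol.** In episode $k$ the learner sees $c_k$ and the initial state. It then acts until it reaches $g$, observing every outcome. An *oblivious* adversary fixes $c_1,\dots,c_K$ in advance, possibly at random, and reveals them one at a time. An *adaptive* adversary may choose $c_k$ after seeing the earlier episodes.

**Assumption 1.** There are unknown vectors $\theta_i(s,a)\in\mathbb R^d$ such that $p_i:=\mathbb E[y_i\mid c,s,a]=\langle c,\theta_i(s,a)\rangle$ for all $c\in\mathcal C$ and $i\in\mathcal I$.

Evaluating at the vertices of $\mathcal C$ gives $\theta_i\in[0,1]^d$ and $\sum_i\|\theta_i\|_2^2\le2d$.

**Assumption 2.** Every $c\in\mathcal C$ has an optimal proper policy with value $V_c\le B_\star$ and expected hitting time at most $T_\star$, from every state. Here $1\le B_\star\le T_\star$.

Zero losses are allowed.

**Learning formulation.** Let $s_{k,1}$ be the initial state of episode $k$. The regret is

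$$R_K=\sum_{k=1}^K\big(\text{total loss in episode }k-V_{c_k}(s_{k,1})\big),$$

and it is infinite if some episode does not end. The notation $\widetilde O$ hides powers of $\log(d|S||A|T_\star K)$.

## 4 Algorithm and Main Results

Our algorithm, *Pilot–Holdout CSSP* (Algorithm 1), plays a policy for $H$ steps and then calls the exit routine if necessary. From now on, a policy is a deterministic map from steps and states to actions. With $L$ from Lemma 1 for $T=T_\star$, define

$$\operatorname{cost}(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H\ell(s_h,a_h)+L\,\mathbb 1\{s_{H+1}\ne g\}\Big].$$

For a sufficiently large absolute constant $C_1$, set

$$H=\lceil2T_\star\rceil\lceil\log_2(50LK)\rceil,\qquad R=2H(H+L),\qquad \kappa=\min\{m,\sqrt H\},$$

$$\iota=C_1\log(d|S||A|HK),\qquad \zeta=md\iota,\qquad \beta=H\sqrt d\,\zeta^3,\qquad \gamma=8\sqrt\iota,\qquad\alpha=\tfrac1{4000},$$

$$\epsilon=B_\star\min\big\{1,\gamma\sqrt{d|S||A|\kappa/K}\big\},\qquad J=\lceil\log_2(R/\epsilon)\rceil,\qquad\epsilon_j=2^{-j}R.$$

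Thus $1/K\le\epsilon\le B_\star$ and $\epsilon_J\le\epsilon\le\epsilon_{J-1}$.

**Regressions.** For every level $j\in\{0,\dots,J-1\}$ and every pair $(s,a)$, we keep a pilot set and a holdout set of samples $(c_t,y_t,w_t)$. Here $w_t$ is a vector of positive weights. Suppressing $j,s,a$ from the notation, let

$$\bar\Lambda_i=\frac1dI+\sum_{t\in\text{pilot}}\frac{c_tc_t^\top}{w_{t,i}},\qquad\bar\theta_i=\bar\Lambda_i^{-1}\sum_{t\in\text{pilot}}\frac{c_t\,y_{t,i}}{w_{t,i}}.$$

Define $\hat\Lambda_i$ and $\hat\theta_i$ in the same way from the holdout set. At the current context $c$, the *pilot* data determine widths, weights and leverages:

$$r_i=\|c\|_{\bar\Lambda_i^{-1}},\qquad w_i=[\langle c,\bar\theta_i\rangle]_++\beta r_i,\qquad u_i=r_i^2/w_i.$$

We aggregate the leverages in two ways,

$$U=\sum_iu_i,\qquad z=\Big(\frac{\sum_iw_iu_i^2}{\sum_iw_i}\Big)^{1/2},\qquad\psi=\min\{U,\sqrt H\,z\},$$

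and define two bonuses, both zero at $g$:

$$b=\min\Big\{2B_\star,\frac{4\gamma^2B_\star^2\psi}{\alpha\epsilon}\Big\},\qquad\rho=\min\{1,100H\beta^2U\}.$$

**Models.** The *pilot model* has loss $\bar\ell=\langle c,\bar\theta_0\rangle$ clipped to $[0,1]$. Its transitions $\bar P(s')$ are proportional to $[\langle c,\bar\theta_{s'}\rangle]_+$, and are uniform if all of these vanish. The *holdout model* $(\hat\ell,\hat P)$ is built in the same way from $\hat\theta$. We write $\bar{\mathbb E}$ and $\hat{\mathbb E}$ for expectations in the two models.

---

**Algorithm 1: Pilot–Holdout CSSP.** In each episode:

1. Observe the context and set $\hat\Delta^0\equiv0$.
2. For $j=0,\dots,J-1$:
   - Using the pilot data of level $j$, find a policy $\pi$ that maximizes $\bar{\mathbb E}^\pi\sum_{h=1}^H\big(b+32H^2R\rho-\alpha\hat\Delta^j_h\big)(s_h,a_h)$.
   - If the maximum exceeds $\alpha\epsilon_j$, *play at level $j$*. That is, run $\pi$ for $H$ steps and toss a fair coin. According to the coin, store all of these samples, with their level-$j$ weights, in the pilot sets or in the holdout sets of level $j$. Go to step 4.
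   - Otherwise, compute the optimal functions $\hat Q_h,\hat V_h$ for the truncated cost in the holdout model of level $j$. Set $\hat\Delta_h^{j+1}=\hat Q_h-\hat V_h$.
3. If no level was played, run a policy that always takes an action with $\hat\Delta^J_h=0$. Store nothing.
4. If $g$ has not been reached, run the exit routine and discard its data.

---

**Theorem 4.1 (Upper bound).** *Against an oblivious adversary, Algorithm 1 satisfies*

$$\mathbb E R_K=\widetilde O\Big(B_\star\sqrt{d|S||A|K\min\{|S|,\sqrt{T_\star}\}}+d^8|S|^{10}|A|^2T_\star^9\Big).$$

*Against an adaptive adversary, the choice $\gamma=8\sqrt\zeta$ gives the same bound with the first term multiplied by $\sqrt{d|S|}$.*

**Theorem 4.2 (Lower bound).** *Let $|S|\ge3$, $|A|\ge2$, $d\ge3$, $T_\star\ge64$, $1\le B_\star\le T_\star$ and $K\ge d|S|^2|A|$. For every learner there is an instance satisfying Assumptions 1 and 2 on which*

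$$\mathbb ER_K=\Omega\Big(B_\star\sqrt{d|S||A|K\min\{|S|,\sqrt{T_\star},e^{d/24}\}}\Big).$$

*The contexts are i.i.d. from a known distribution, and every loss equals $B_\star/T_\star$.*

For $d\ge24\log|S|$ and polynomially large $K$, these theorems give the rate stated in the abstract. Some condition on $d$ is needed, since $d=1$ is the tabular problem.

**Prior knowledge of $T_\star$.** If all losses are at least $\ell_{\min}$, we may take $T_\star=B_\star/\ell_{\min}$. The hard instance has exactly this loss, so the resulting dependence on $\ell_{\min}$ is also tight. If $T_\star$ is unknown, we can run the algorithm with $K^{1/20}$ in its place. This gives regret $\widetilde O(B_\star|S|\sqrt{d|A|K})$ for polynomially large $K$.

**Theorem 4.3 (Finite horizon).** *Suppose Assumption 1 holds and every episode lasts exactly $H\ge400$ steps. Let $|S|\ge4$, $|A|\ge 2$ and $d\ge24\log|S|$, and let $K$ exceed a fixed polynomial in $d,|S|,|A|,H$. The minimax regret against an oblivious adversary is*

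$$\widetilde\Theta\Big(H\sqrt{d|S||A|K\min\{|S|,\sqrt H\}}\Big).$$

**Computational complexity.** Each level requires $O(|S|^2|A|)$ linear systems of size $d$ and two backward inductions of length $H$. There are logarithmically many levels, and the exit routine is efficient.

### 4.1 Regret analysis

This section proves Theorem 4.1. The proofs of Lemmas 3 and 5–8 are in Appendix A.

Fix an episode, and write $c,\ell,P,V$ for its context, losses, transitions and optimal value. For a pair $(s,a)$, define

$$f_0=1,\qquad f_{s'}=V(s')-PV(s,a),\qquad v=\sum_ip_if_i^2.$$

Thus $|f_i|\le B_\star$, and $v$ is the mean loss plus the variance of the next value.

**High probability event.** Let $\Omega$ be the event that the following hold at the start of every episode, for every level and every pair.

1. For all $i$, both $|\langle c,\bar\theta_i\rangle-p_i|$ and $|\langle c,\hat\theta_i\rangle-p_i|$ are at most $\beta r_i$.
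2. For $\mathcal I'=\{0\}$ and for $\mathcal I'=S^+$,
$$\Big|\sum_{i\in\mathcal I'}f_i\langle c,\hat\theta_i-\theta_i\rangle\Big|\le\gamma\Big(\sum_{i\in\mathcal I'}f_i^2r_i^2\Big)^{1/2}.$$

**Lemma 3.** *In both cases of Theorem 4.1, $\Pr(\Omega)\ge1-1/(KR)$.*

For an oblivious adversary, the radius $\gamma$ in item 2 is only logarithmic. This is the purpose of the holdout sets.

We will also use two deterministic bounds:

$$u_i\le\frac{\sqrt d}\beta=\frac1{H\zeta^3},\qquad\|\bar\Lambda_i\|,\ \|\hat\Lambda_i\|\le4K^2. \tag{2}$$

The first follows from $w_i\ge\beta r_i$ and $r_i\le\sqrt d$. For the second, let $M$ be the final norm of $\bar\Lambda_i$. Every weight is at least $\beta\|c_t\|_2/\sqrt M$, so a sample adds at most $\sqrt M/H$ to either norm. There are at most $KH$ samples, so both norms are at most $1+K\sqrt M$. This forces $\sqrt M\le K+1$, and (2) follows.

The next lemma is the key step. Its first bound is the usual elliptical potential lemma (Abbasi-Yadkori et al., 2011), applied $m$ times. Its second bound has no factor $m$, even though the $m$ regressions use unrelated weights.

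**Lemma 4 (Second-order potential).** *Fix a level and a pair. Let $k$ range over the episodes that add samples to its pilot set, and let $n_k$ be the number of samples added. Then*

$$\sum_kn_kU_k\le2md\iota,\qquad\sum_kn_kz_k\le3d\iota.$$

*Consequently, $\sum_kn_k\psi_k\le3d\iota\kappa$.*

*Proof.* Number these episodes consecutively, and let $\Lambda_{k,i}$ be the pilot matrix before episode $k$. By (2), $n_ku_{k,i}\le1$. Hence

$$n_ku_{k,i}\le2\log(1+n_ku_{k,i})=2\log\frac{\det\Lambda_{k+1,i}}{\det\Lambda_{k,i}}.$$

Summing over $k$ and $i$ and using (2) gives the first bound.

For the second bound, define

$$W_k=\sum_iw_{k,i},\qquad\Sigma_k=\frac I{md}+\sum_{l<k}\frac{n_lc_lc_l^\top}{W_l},\qquad\Gamma_k=\sum_i\Lambda_{k,i}^{-1}.$$

For every vector $x$,

$$x^\top\Lambda_{k,i}^{-1}x=\min\Big\{d\|x_0\|_2^2+\sum_{l<k}\frac{a_l^2w_{l,i}}{n_l}\ :\ x_0+\sum_{l<k}a_lc_l=x\Big\}.$$

A sum of minima is at most the minimum of the sum, so $\Gamma_k\preceq\Sigma_k^{-1}$. This is the parallel-sum inequality of Anderson and Duffin (1969).

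Let $\eta_k=\|c_k\|^2_{\Sigma_{k+1}^{-1}}/W_k$. Then

$$n_k\eta_k=1-\frac{\det\Sigma_k}{\det\Sigma_{k+1}}\le\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$

Since $\Sigma_k\preceq\Lambda_{k,i}$, (2) gives $\sum_kn_k\eta_k\le d\iota$.

By Cauchy–Schwarz,

$$(w_{k,i}u_{k,i})^2=(c_k^\top\Lambda_{k,i}^{-1}c_k)^2\le W_k\eta_k\,\|\Lambda_{k,i}^{-1}c_k\|^2_{\Sigma_{k+1}}.$$

The Sherman–Morrison formula now yields

$$\operatorname{tr}\big(\Sigma_{k+1}(\Gamma_k-\Gamma_{k+1})\big)=\sum_i\frac{n_k\|\Lambda_{k,i}^{-1}c_k\|^2_{\Sigma_{k+1}}}{w_{k,i}(1+n_ku_{k,i})}\ge\frac{n_kz_k^2}{2\eta_k}.$$

The left side equals

$$\operatorname{tr}(\Sigma_k\Gamma_k)-\operatorname{tr}(\Sigma_{k+1}\Gamma_{k+1})+n_kc_k^\top\Gamma_kc_k/W_k.$$

Because $n_ku_{k,i}\le1$, we have $\Gamma_k\preceq2\Gamma_{k+1}\preceq2\Sigma_{k+1}^{-1}$. So the last term is at most $2n_k\eta_k$. Telescoping, with $\operatorname{tr}(\Sigma_1\Gamma_1)=d$, gives $\sum_kn_kz_k^2/\eta_k\le6d\iota$. A final application of Cauchy–Schwarz gives $\sum_kn_kz_k\le\sqrt6\,d\iota$. ∎

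Let $\operatorname{gap}(\pi)=\operatorname{cost}(\pi)-V(s_1)$. By Lemma 1, this bounds the conditional expected regret of an episode in which $\pi$ is played. Telescoping gives $\operatorname{gap}(\pi)=\mathbb E^\pi G$, where

$$G=\sum_{h=1}^H\Delta(s_h,a_h)+\big(L-V(s_{H+1})\big)\mathbb 1\{s_{H+1}\neq g\}\in[0,R].$$

Below, $\sum\varphi$ abbreviates $\sum_{h=1}^H\varphi(s_h,a_h)$.

**Lemma 5.** *We have $\operatorname{gap}(\pi^\star)\le1/(50K)$. Every policy satisfies $\mathbb E^\pi\sum v\le3B_\star(B_\star+\operatorname{gap}(\pi))$.*

Fix a level, and let $e=\hat\ell-\ell+(\hat P-P)V$ be the Bellman error of its holdout model.

**Lemma 6.** *On $\Omega$, every pair satisfies*

$$|e|\le\frac{\alpha\epsilon}{B_\star^2}\Big(v+\frac{B_\star^2}H\Big)+b+2B_\star\rho. \tag{3}$$

*Moreover, for $P'\in\{\bar P,\hat P\}$ and $\varphi:S^+\to[0,1]$,*

$$P'\varphi\le\big(1+\tfrac1{2H}\big)(P\varphi+\rho),\qquad P\varphi\le\big(1+\tfrac1{2H}\big)(P'\varphi+\rho). \tag{4}$$

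Call $F=\sum_{h\le H}F_h(s_h,a_h)+F_{H+1}(s_{H+1})$ a *return* if every $F_h$ is nonnegative and $\sum_h\max F_h\le R$. The quantities $G$, $\sum b$, $\sum|e|$ and $\sum\hat\Delta^j_h$ are all returns.

**Lemma 7.** *Let $\Xi(\pi)=8HR\,\mathbb E^\pi\sum\rho$. On $\Omega$, the following hold for $\mathbb E'\in\{\bar{\mathbb E},\hat{\mathbb E}\}$, every policy and every return $F$:*

$$\mathbb E'F\le2\mathbb EF+\Xi,\qquad\mathbb EF\le2\mathbb E'F+\Xi.$$

*In addition, $\mathbb E\sum\rho$ and $\mathbb E'\sum\rho$ are within a factor $4H$ of each other.*

An induction over the levels then charges the regret of each episode to its bonuses.

**Lemma 8.** *On $\Omega$, a policy played in step 3 has $\operatorname{gap}(\pi)\le8\epsilon$. A policy played at level $j$ has $\operatorname{gap}(\pi)\le C_2\,\mathbb E^\pi\sum(b+H^3R\rho)$, where the bonuses are those of level $j$ and $C_2$ is an absolute constant.*

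*Proof of Theorem 4.1.* Gaps are at most $R$, so the complement of $\Omega$ contributes at most $1$. The coin is independent of its episode. Hence the expected sum of bonuses over all episodes played at a level is twice the expected sum over its pilot episodes. Lemmas 4 and 8 therefore give

$$\mathbb ER_K\le1+8K\epsilon+O\Big(J|S||A|\Big[\frac{\gamma^2B_\star^2d\iota\kappa}\epsilon+H^4R\beta^2md\iota\Big]\Big).$$

Substituting $\epsilon$ gives the leading term $\widetilde O(\gamma B_\star\sqrt{d|S||A|K\kappa})$. If $\epsilon=B_\star$, the first term in the brackets is dominated by the second. Finally, substitute $H=\widetilde O(T_\star)$ and $R=\widetilde O(T_\star^{5/2}|S|^2|A|)$. ∎

### 4.2 Lower bound

This section proves Theorem 4.2, and its notation is local. Put $T=T_\star$, $q=1/T$, and

$$d'=\lfloor d/3\rfloor,\quad D=d-2d',\quad n=\big\lfloor\min\{|S|/3,\sqrt T/8,e^{d'/8}\}\big\rfloor,\quad M=|S|-n-1.$$

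Then $D\ge d/3$, $M\ge|S|/3$, $n\ge1$ and $64n^2\le T$. Let $\delta=\frac1{20}\sqrt{DnM|A|/K}\le1$. We work with unit losses and multiply by $B_\star/T$ at the end.

**Contexts.** Choose words $\omega^1,\dots,\omega^n\in\{0,1\}^{d'}$ at pairwise Hamming distance at least $d'/4$. A greedy choice works, because by Hoeffding's inequality a ball of radius $d'/4$ contains at most an $e^{-d'/8}$ fraction of the cube.

Index the context coordinates by $[D]$ and by $[d']\times\{0,1\}$. For $j\in[D]$ and $i\in[n]$, the context $c^{j,i}$ puts mass $1/2$ on coordinate $j$ and mass $1/(2d')$ on each coordinate $(l,\omega^i_l)$. Contexts are drawn uniformly from these $Dn$ points. Define the linear functions

$$\mu_i(c)=\sum_{l}c_{(l,\,1-\omega^i_l)}\in[0,1].$$

They satisfy $\mu_i(c^{j,i})=0$, and $\mu_i(c^{j,i'})\ge1/8$ for $i'\ne i$.

**Dynamics.** There is an initial state, a set $X$ of $M$ decision states, and $n$ side states $s^{(1)},\dots,s^{(n)}$. To *reshuffle* is to move to a uniformly random state of $X$. The unknown parameter is an action $a^\star(j,i,x)$ for each triple in $[D]\times[n]\times X$.

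- The initial state moves to $g$ with probability $q$, and otherwise reshuffles.
- The state $s^{(i)}$ moves to $g$ with probability $q$, reshuffles with probability $\mu_i(c)/2$, and otherwise stays.
- A pair $(x,a)$ with $x\in X$ moves to $g$ with probability $8q$, and to each $s^{(i)}$ with probability
$$\frac{\mu_i(c)}{8n}+q\Big(1-\delta\sum_{j\in[D]}c_j\,\mathbb 1\{a=a^\star(j,i,x)\}\Big).$$
It reshuffles with the remaining probability, which is at least $1/2$.

These probabilities are valid and affine on the whole simplex, so Assumption 1 holds. Every step ends the episode with probability at least $q$. Thus, after rescaling the losses, Assumption 2 holds on the whole simplex too.

**The cost of a mistake.** Fix the context $c^{j,i}$. Let $V,Q$ be the optimal values, and let $\bar V\le T$ be the average of $V$ over $X$. We have $V(s^{(i)})=T$. For $i'\neq i$,

$$V(s^{(i')})-\bar V=\frac{1-q\bar V}{q+\mu_{i'}/2}\in[0,2/\mu_{i'}]\subseteq[0,16].$$

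At a decision state,

$$Q(x,a)=1+(1-8q)\bar V+\sum_{i'}P(s^{(i')}\mid x,a)\big(V(s^{(i')})-\bar V\big).$$

The sum is at most $1+\frac14+16nq\le\frac32$. Hence $8q\bar V\le\frac52$, and so $\bar V\le T/2$. For any $a\ne a^\star(j,i,x)$, it follows that

$$Q(x,a)-V(x)\ge Q(x,a)-Q\big(x,a^\star(j,i,x)\big)\ge\frac{q\delta}2\Big(\frac T2-16n\Big)\ge\frac\delta8. \tag{5}$$

Call such a choice a *mistake*. The expected regret equals the expected sum of $Q-V$ over all steps. It is therefore at least $\delta/8$ times the expected number of mistakes.

**Counting visits.** After a visit to $X$, the probability that the episode never returns to $X$ is at least $8q$. It is at most

$$8q+q+\sum_{i'\ne i}\Big(\frac{\mu_{i'}}{8n}+q\Big)\frac{2q}{\mu_{i'}}\le9.5q.$$

An episode therefore makes between $T/10$ and $T/8$ visits to $X$ in expectation.

For a triple $\tau=(j,i,x)$, let $N_\tau$ count the visits to $x$ under context $c^{j,i}$. Put $\bar N=KT/(8DnM)\ge1$. Each visit lands uniformly in $X$, so $0.8\bar N\le\mathbb EN_\tau\le\bar N$. After any counted visit, the expected number of further ones is at most $\bar N+T/(8M)\le2\bar N$. Hence

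$$\mathbb EN_\tau^2\le(1+4\bar N)\,\mathbb EN_\tau\le5\bar N^2.$$

**Information.** Fix $\tau=(j,i,x)$ and the values of $a^\star$ at all other triples. Let $\mathbb P_a$ be the law of the interaction when $a^\star(\tau)=a$. Let $\mathbb P_0$ be its law when the indicator belonging to $\tau$ is deleted from the dynamics. The visit bounds also hold under $\mathbb P_0$.

The two models differ only when $a$ is played at $x$ under a context $c^{j,i'}$. There, mass $q\delta/2$ moves from $s^{(i)}$ to the reshuffle. Bounding KL by $\chi^2$, the divergence of one such step is at most

$$\tfrac{q^2\delta^2}4\big(\tfrac2q+2\big)\le q\delta^2\ \ \text{ if }i'=i,\qquad\tfrac{q^2\delta^2}4(64n+2)\le17nq^2\delta^2\ \ \text{ if }i'\ne i.$$

The chain rule gives

$$\frac1{|A|}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\bar Nq\delta^2}{|A|}\,(1+17n^2q)\le\frac1{1600}. \tag{6}$$

This is where $n\le\sqrt T/8$ is needed. It ensures that the other $n-1$ contexts together at most double the information bound for the relevant context.

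By Cauchy–Schwarz, and because squared Hellinger distance is at most KL, every random variable $Z$ satisfies

$$|\mathbb E_aZ-\mathbb E_0Z|\le\sqrt{2(\mathbb E_aZ^2+\mathbb E_0Z^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}.$$

Let $Z_a\le N_\tau$ be the number of counted visits at which $a$ is not played. Since $\sum_aZ_a=(|A|-1)N_\tau$,

$$\frac1{|A|}\sum_a\mathbb E_aZ_a\ge\frac12\mathbb E_0N_\tau-\frac{\sqrt{20}}{40}\bar N\ge\frac{\bar N}4. \tag{7}$$

Draw $a^\star$ uniformly and sum (7) over the $DnM$ triples. The expected number of mistakes is at least $KT/32$. By (5), after rescaling the losses, some instance has expected regret at least

$$\frac{B_\star\delta K}{256}=\frac{B_\star}{5120}\sqrt{DnM|A|K}.$$

This proves Theorem 4.2. ∎

## A Proofs

### A.1 Proof of Lemma 3

Fix a level $j$ and a pair. Stack vectors as $x=(x_i)_{i\in\mathcal I}\in\mathbb R^{md}$, and let $\bar\Lambda,\hat\Lambda$ be the corresponding block-diagonal matrices. Define

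$$\bar\xi_i=\sum_{t\in\text{pilot}}\frac{c_t(y_{t,i}-p_{t,i})}{w_{t,i}},$$

and define $\hat\xi$ in the same way from the holdout set. Then

$$\bar\theta-\theta=\bar\Lambda^{-1}(\bar\xi-\theta/d),\qquad\hat\theta-\theta=\hat\Lambda^{-1}(\hat\xi-\theta/d),\qquad\|\theta/d\|_{\bar\Lambda^{-1}}\le\sqrt2. \tag{8}$$

For a sample $t$, let $a_{t,i}=\langle x_i,c_t\rangle/w_{t,i}$ and $Y_t(x)=\sum_ia_{t,i}^2w_{t,i}$. Pilot matrices only grow. So every past sample, of either kind, satisfies

$$|a_{t,i}|\le\|x\|_{\bar\Lambda}/\beta,\qquad Y_t(x)\le\|x\|^2_{\bar\Lambda}/(H\zeta^3). \tag{9}$$

**Step 1: inequalities for a fixed vector.** Fix $x$. Call a sample *regular* if $p_{t,i}\le w_{t,i}$ and $|a_{t,i}|\le1/4$ for all $i$. Regularity is determined before the outcome is drawn.

For a regular sample, $X_t=\sum_ia_{t,i}(y_{t,i}-p_{t,i})$ is centered and $|X_t|\le1$. Its conditional variance is at most

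$$\mathbb E\Big[\Big(\sum_iy_{t,i}\Big)\Big(\sum_ia_{t,i}^2y_{t,i}\Big)\Big]\le2Y_t(x).$$

An episode does not depend on its own coin, so we may reveal the coin just after the context. Apply Lemma 2 to the regular samples of each set. Each of the following then holds with probability at least $1-e^{-\lambda}$, at all times when every past sample is regular:

$$\langle x,\bar\xi\rangle\le2\|x\|^2_{\bar\Lambda}+\lambda,\qquad\langle x,\hat\xi\rangle\le2\|x\|^2_{\hat\Lambda}+\lambda. \tag{10}$$

Now reveal each coin after its episode instead. The quantity $x^\top(\bar\Lambda-\hat\Lambda)x$ is a sum, over episodes, of a fair sign times that episode's total of $Y_t(x)$. By (9), each total is at most $\|x\|^2_{\bar\Lambda}/\zeta^3$. The totals sum to at most $\|x\|^2_{\bar\Lambda}+\|x\|^2_{\hat\Lambda}$. By Lemma 2, with probability at least $1-2e^{-\lambda}$, at all times,

$$\big|\|x\|^2_{\bar\Lambda}-\|x\|^2_{\hat\Lambda}\big|\le\lambda+\frac{\|x\|^2_{\bar\Lambda}}{2\zeta^3}\big(\|x\|^2_{\bar\Lambda}+\|x\|^2_{\hat\Lambda}\big). \tag{11}$$

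Take a $1/(2K)$-net of the Euclidean ball of radius $\zeta\sqrt d$. This ball contains every $x$ with $\|x\|_{\bar\Lambda}\le\zeta$. For large $C_1$, the net has at most $(1+4K\zeta\sqrt d)^{md}\le e^{\zeta/2}$ points. By (2), rounding to the net moves a vector by at most $1$ in both matrix norms.

Except with probability $4e^{-\zeta/2}$, inequalities (10) and (11) hold on the whole net with $\lambda=\zeta$. Assume this from now on. By the choice of $C_1$, we may also assume that $\iota$ and $\zeta$ exceed any required absolute constant.

**Step 2: the two designs agree.** Take $x$ with $\|x\|_{\bar\Lambda}=\zeta$, and let $x'$ be its rounding. By (11),

$$\big|\|x'\|^2_{\bar\Lambda}-\|x'\|^2_{\hat\Lambda}\big|\le\frac3\zeta\big(\|x'\|^2_{\bar\Lambda}+\|x'\|^2_{\hat\Lambda}\big).$$

Hence $\|x\|_{\hat\Lambda}=(1\pm O(1/\zeta))\|x\|_{\bar\Lambda}$, uniformly in $x$. In particular,

$$\hat\Lambda\preceq2\bar\Lambda,\qquad\big\|\bar\Lambda^{1/2}\hat\Lambda^{-1}\bar\Lambda^{1/2}-I\big\|\le\zeta^{-1/2}. \tag{12}$$

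**Step 3: item 1.** We use induction over episodes. Suppose that all earlier samples have $p_{t,i}\le w_{t,i}$. For a nonzero $\xi\in\{\bar\xi,\hat\xi\}$, round the vector $\sqrt\zeta\,\bar\Lambda^{-1}\xi/\|\xi\|_{\bar\Lambda^{-1}}$ to the net. By (9), all past samples are regular for the rounded vector. Then (10) and (12) give

$$(\sqrt\zeta-1)\|\xi\|_{\bar\Lambda^{-1}}\le4(\sqrt\zeta+1)^2+\zeta.$$

Thus $\|\xi-\theta/d\|_{\bar\Lambda^{-1}}\le7\sqrt\zeta$. By (8) and (12),

$$\|\bar\theta-\theta\|_{\bar\Lambda}\le8\sqrt\zeta,\qquad\|\hat\theta-\theta\|_{\bar\Lambda}\le8\sqrt\zeta. \tag{13}$$

Since $8\sqrt\zeta\le\beta$, item 1 follows by Cauchy–Schwarz. It implies $w_i\ge p_i$ in the current episode, which completes the induction.

**Step 4: item 2.** Fix an episode and a set $\mathcal I'$. Let $\phi_i=f_ic$ for $i\in\mathcal I'$, and $\phi_i=0$ otherwise. Put $\nu=\|\phi\|_{\bar\Lambda^{-1}}$. We must show that $|\langle\phi,\hat\theta-\theta\rangle|\le\gamma\nu$, and may assume $\nu>0$.

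For $\gamma=8\sqrt\zeta$ this follows from (13). Nothing so far has used obliviousness, so the adaptive case is complete.

For an oblivious adversary, condition on the context sequence. Then $\phi$ is deterministic. Generate the environment from independent random seeds, one for each combination of episode, level and coin value. Let $\mathcal G$ be generated by all the coins, all seeds of levels below $j$, and all pilot seeds of level $j$.

Up to and including its test at level $j$, the algorithm reads only the data of lower levels and the pilot data of level $j$. By induction over episodes, these data are $\mathcal G$-measurable. So are the set of holdout episodes of level $j$, their policies and their weights. The seeds of those episodes are independent of $\mathcal G$.

Given $\mathcal G$, the vector $x=\sqrt\iota\,\bar\Lambda^{-1}\phi/\nu$ is therefore fixed, while the holdout outcomes keep their true conditional laws. Apply the second inequality of (10), conditionally on $\mathcal G$, to $\pm x$ with $\lambda=\iota$. By Step 3 and (9), all samples are regular. Using (12), except with additional probability $2e^{-\iota}$,

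$$|\phi^\top\bar\Lambda^{-1}\hat\xi|\le5\sqrt\iota\,\nu.$$

By (8) and (12),

$$|\langle\phi,\hat\theta-\theta\rangle|\le|\phi^\top\bar\Lambda^{-1}(\hat\xi-\theta/d)|+\zeta^{-1/2}\nu\,\|\hat\xi-\theta/d\|_{\bar\Lambda^{-1}}\le(5\sqrt\iota+\sqrt2+7)\nu\le8\sqrt\iota\,\nu.$$

The total failure probability is at most $J|S||A|(4e^{-\zeta/2}+4Ke^{-\iota})$. This is at most $1/(KR)$ for large $C_1$. ∎

### A.2 Proofs of Lemmas 5–7

*Proof of Lemma 5.* By Markov's inequality, $\pi^\star$ reaches $g$ in each block of $\lceil2T_\star\rceil$ steps with probability at least $1/2$. So it fails to finish within $H$ steps with probability at most $1/(50LK)$. The first claim follows from (1).

Also by (1), $V(s)^2-(PV(s,a))^2\le2B_\star\ell(s,a)$. Telescoping gives

$$\mathbb E^\pi\sum\big(PV^2-(PV)^2\big)\le\mathbb E^\pi V(s_{H+1})^2+2B_\star\mathbb E^\pi\sum\ell\le2B_\star\operatorname{cost}(\pi).$$

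Add $\mathbb E^\pi\sum\ell\le\operatorname{cost}(\pi)$, and use $\operatorname{cost}(\pi)\le B_\star+\operatorname{gap}(\pi)$. ∎

*Proof of Lemma 6.* We always have $|e|\le2B_\star$, so both claims are trivial when $\rho=1$. Assume that $\rho=100H\beta^2U<1$.

Item 1 of $\Omega$ gives $w_i\le p_i+2\beta\sqrt{w_iu_i}$, and hence $w_i\le2p_i+4\beta^2u_i$. It follows that

$$\beta r_i\le\frac{w_i}{64H}+16H\beta^2u_i\le\frac{p_i}{32H}+\omega_i,\qquad\text{where }\ \omega_i=17H\beta^2u_i,\quad\sum_i\omega_i\le\frac\rho5.$$

In either model, each raw estimate is thus within $p_i/(32H)+\omega_i$ of $p_i$. Taking the positive part preserves this bound and changes the estimate by at most $\omega_i$. The normalizing constant $Z$ of the transitions satisfies $|Z-1|\le\frac1{32H}+\frac\rho5\le\frac14$. Therefore

$$|P'\varphi-P\varphi|\le\frac43\Big(\frac{P\varphi}{16H}+\frac{2\rho}5\Big)\le\frac{P\varphi}{12H}+\rho,$$

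which implies (4).

Next, $(\hat P-P)V=\sum_{s'}\hat P(s')f_{s'}$ and $\sum_{s'}p_{s'}f_{s'}=0$. Let $\nu^2=\sum_{i\in\mathcal I}f_i^2w_iu_i$. Item 2 of $\Omega$ gives

$$|e|\le\gamma r_0+\frac43\Big(\gamma\Big(\sum_{s'}f_{s'}^2r_{s'}^2\Big)^{1/2}+\frac{B_\star\rho}5\Big)\le2\gamma\nu+B_\star\rho.$$

Put $\tilde v=\sum_iw_if_i^2$. The bound on $w_i$ gives $\tilde v\le2v+B_\star^2/H$ and $\sum_iw_i\le5$. On one hand, $\nu^2\le\tilde vU$. On the other hand, by Cauchy–Schwarz,

$$\nu^2\le\Big(\sum_iw_if_i^4\Big)^{1/2}\Big(\sum_iw_iu_i^2\Big)^{1/2}\le B_\star\sqrt{5\tilde v}\;z\le\frac{\sqrt5}2\Big(\tilde v+\frac{B_\star^2}H\Big)\sqrt H\,z.$$

Together these show that $\nu^2\le4(v+B_\star^2/H)\psi$. By the AM–GM inequality,

$$2\gamma\nu\le\frac{\alpha\epsilon}{B_\star^2}\Big(v+\frac{B_\star^2}H\Big)+\frac{4\gamma^2B_\star^2\psi}{\alpha\epsilon}.$$

Combined with $|e|\le2B_\star$, this proves (3). ∎

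*Proof of Lemma 7.* Let $P_1,P_2$ be the true and the estimated kernels, in either order. Let $F$ have nonnegative terms whose maxima sum to at most $R'$. Let $W_h\in[0,R']$ be its expected remaining value under $P_1$. By (4),

$$W_h\le F_h+\big(1+\tfrac1{2H}\big)(P_2W_{h+1}+R'\rho).$$

Unrolling this recursion and using $(1+\frac1{2H})^H\le2$, we get

$$\mathbb E_1F\le2\mathbb E_2F+2R'\,\mathbb E_2\textstyle\sum\rho.$$

Taking $F=\sum\rho$ and $R'=H$ proves the last claim of the lemma. Taking $R'=R$ and using that claim proves the other two. ∎

### A.3 Proof of Lemma 8

Write $G_j=\sum_h\hat\Delta^j_h(s_h,a_h)$. We claim that whenever $\hat\Delta^j$ is computed, every policy satisfies

$$\operatorname{gap}(\pi)\le8(\mathbb E^\pi G_j+\epsilon_j),\qquad\mathbb E^\pi G_j\le8(\operatorname{gap}(\pi)+\epsilon_j). \tag{14}$$

This holds for $j=0$, since $G_0=0$ and $\epsilon_0=R$.

Assume (14) for some $j<J$. With the quantities of level $j$, let

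$$\mathcal B(\pi)=\bar{\mathbb E}^\pi\textstyle\sum(b+32H^2R\rho).$$

By Lemma 7, $\Xi\le\mathcal B$. We drop the argument $\pi$ where it is clear.

**Case 1: the episode is played at level $j$.** The chosen policy has $\mathcal B>\alpha(\epsilon_j+\bar{\mathbb E}G_j)$. By (14) and Lemma 7,

$$\operatorname{gap}\le8(\epsilon_j+2\bar{\mathbb E}G_j+\Xi)\le8(2/\alpha+1)\mathcal B.$$

Lemma 7 also gives $\mathcal B\le2\mathbb E\sum b+136H^3R\,\mathbb E\sum\rho$. This is the required bound.

**Case 2: the algorithm moves on.** Fix any policy and put $x=\operatorname{gap}+\epsilon_j$. Then

$$\mathcal B\le\alpha(\epsilon_j+2\mathbb EG_j+\Xi)\le\alpha(17x+\mathcal B),$$

so $\Xi\le\mathcal B\le18\alpha x$.

Lemma 7 gives $\mathbb E\sum b\le3\mathcal B$, and $2B_\star\mathbb E\sum\rho\le\Xi\le\mathcal B$. Sum (3) along the trajectory, and use Lemma 5 together with $\epsilon\le\min\{B_\star,\epsilon_j\}$. This gives

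$$\mathbb E\textstyle\sum|e|\le4\alpha x+4\mathcal B\le76\alpha x.$$

By Lemma 7, $\hat{\mathbb E}\sum|e|\le170\alpha x$.

Let $\widehat{\operatorname{cost}}$ be the truncated cost in the holdout model. Telescoping $V$ in that model gives

$$\widehat{\operatorname{cost}}(\pi)-V(s_1)=\hat{\mathbb E}^\pi\big[G+\textstyle\sum e\big].$$

Apply Lemma 7 to $G$, and use $188\alpha\le0.05$:

$$0.45\operatorname{gap}-0.05\epsilon_j\le\widehat{\operatorname{cost}}(\pi)-V(s_1)\le2.05\operatorname{gap}+0.05\epsilon_j.$$

All gaps are nonnegative, and $\operatorname{gap}(\pi^\star)\le\epsilon_j/50$. So the minimum of the middle expression over policies lies in $[-0.05\epsilon_j,\,0.1\epsilon_j]$.

By the definition of $\hat\Delta^{j+1}$, we have $\hat{\mathbb E}^\pi G_{j+1}=\widehat{\operatorname{cost}}(\pi)-\min_{\pi'}\widehat{\operatorname{cost}}(\pi')$. Therefore

$$0.45\operatorname{gap}-0.15\epsilon_j\le\hat{\mathbb E}G_{j+1}\le2.05\operatorname{gap}+0.1\epsilon_j.$$

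Apply Lemma 7 once more, with $\Xi\le x/200$:

$$\mathbb EG_{j+1}\le4.2\operatorname{gap}+0.21\epsilon_j,\qquad\operatorname{gap}\le4.5\,\mathbb EG_{j+1}+0.35\epsilon_j.$$

Since $\epsilon_{j+1}=\epsilon_j/2$, this proves (14) for $j+1$.

Finally, the policy of step 3 has $G_J=0$ on every trajectory. By (14), its gap is at most $8\epsilon_J\le8\epsilon$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** Run Algorithm 1 with the given $H$, with $B_\star=H$ and $L=0$, and without the exit routine.

Let $V_h$ be the optimal value at step $h$, with $V_{H+1}=0$. At step $h$, define $\Delta=\ell+PV_{h+1}-V_h\ge0$, and define $f$, $v$ and $e$ using $V_{h+1}$. The telescoping identities hold as before, with zero terminal term, and $\operatorname{gap}(\pi^\star)=0$. This gives Lemma 5.

Item 2 of $\Omega$ is now required for each $h$. This multiplies its failure probability by $H$, which $\iota$ absorbs. The other proofs are unchanged, and give the leading term $\widetilde O(H\sqrt{d|S||A|K\kappa})$.

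**Lower bound.** Use the dynamics of Section 4.2 with $T=8H$, counting $g$ as one of the states. Take

$$n=\big\lfloor\min\{|S|/4,\sqrt H/20,e^{d'/8}\}\big\rfloor,\qquad M=|S|-n-2,\qquad\delta=\tfrac1{80}\sqrt{DnM|A|/K}.$$

Let the loss be $1$ at side states and $0$ elsewhere.

Fix the context $c^{j,i}$. Let $V_t$ be the optimal value with $t\le H$ steps remaining, and let $\bar V_t$ be its average over $X$. Then $V_t(s^{(i)})\ge t(1-qt)\ge7t/8$. Within $t$ steps, a visit to $X$ starts a stay in a side state of expected length at most $qt+\frac14+16nq\le\frac12$. Hence $\bar V_t\le t/2$.

For $i'\ne i$, the state $s^{(i')}$ is left after at most $16$ steps in expectation. It is left for $g$ with probability at most $16q=2/H$. Since $0\le\bar V_t-\bar V_{t-1}\le1$, we get

$$-2\le V_t(s^{(i')})-\bar V_t\le16.$$

As in (5), a mistake at a step $h\le H/2$ therefore costs at least

$$\frac{q\delta}2\Big(\frac{3H}{16}-16n\Big)\ge\frac\delta{128}.$$

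Among the first $\lfloor H/2\rfloor$ steps, the expected number spent in side states is at most $\frac H2(\frac1{16}+\frac14+16nq)\le0.16H$. The expected number spent at $g$ is at most $H/8$. So at least $H/5$ of them are spent in $X$, in expectation.

Let $N_\tau$ count only visits during these steps. With $\bar N=KH/(DnM)$, we have $\mathbb EN_\tau\ge\bar N/5$. An episode makes at most $H=T/8$ visits to $X$ in total, so the second-moment bound still holds. So does (6), now with right side $1/25600$.

The right side of (7) becomes $(\frac1{10}-\frac{\sqrt{20}}{160})\bar N\ge\bar N/16$. Some instance therefore has expected regret at least

$$\frac{\delta KH}{2048}=\Omega\big(H\sqrt{DnM|A|K}\big).$$

Since $d\ge24\log|S|$, we have $n=\Theta(\min\{|S|,\sqrt H\})$, which completes the proof. ∎
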